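# A short proof of local convergence of a semi-smooth Newton method for the discrete Cahn-Hilliard variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blank, Butz and Garcke proved that a primal-dual active set method, equivalently a semi-smooth Newton method, converges locally for the semi-implicit, mass-lumped finite element discretization of the Cahn-Hilliard variational inequality, provided the discrete solution lies strictly between the obstacles at some node. We give a two-paragraph proof under the same assumption. Near the solution, the solution itself satisfies the linear system of the Newton step, and one energy identity shows that nothing else does. No theory of generalized derivatives and no convergence theorem for Newton's method is used. The proof gives exactness after one step on an explicit neighbourhood, without strict complementarity. For the standard quadratic potential it extends to the implicit discretization if $\tau<4\gamma\varepsilon^3$.

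**Mathematics Subject Classification.** 35K85, 49M15, 65M60, 90C33.

**Keywords and phrases.** Cahn-Hilliard equation, double obstacle potential, active set methods, semi-smooth Newton methods, finite termination.

## 1. Introduction

The model of Cahn and Hilliard [4] describes how a binary mixture separates into two phases. With the double obstacle potential of Blowey and Elliott [2], the concentration is confined to $[-1,1]$, and each time step of a finite element scheme requires the solution of a variational inequality. Solvers for it include a splitting method [3], the globally convergent methods of Gräser and Kornhuber [7], and the primal-dual active set method of Blank, Butz and Garcke [1].

The main theorem of [1], Theorem 4.1 there, states that the last method converges locally for the semi-implicit scheme if the solution has a node off the obstacles. Its proof treats the method as a semi-smooth Newton iteration. It uses slant differentiability of the residual, shows that the slanting function is invertible near the solution, bounds the inverses uniformly, and then applies the abstract convergence theorem of [5,9].

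In this paper we prove that theorem directly, under the same assumptions. We check that the solution satisfies the linear system which defines the next iterate, and that this system has no other solution. This settles existence of the iterate and convergence at once. Slant differentiability, the bound on the inverses and the abstract theorem all drop out, and the solvability result [1, Lemma 4.1] is not used. The conclusion is also stronger: on an explicit neighbourhood, the first iterate is exact.

Both parts of the argument have precedents. The energy identity is (4.25) of [1], and we rederive it in one line. Remark 4.4 of [1] notes that the method is exact when it is given precisely the active sets of the solution. That observation alone does not give the theorem, because without strict complementarity the active sets vary in every neighbourhood of the solution. The remedy is that every branch selected near the solution is also valid at the solution. This idea underlies the piecewise smooth Newton method of Kojima and Shindo [10] and the one-step result of Fischer and Kanzow [6] for linear complementarity problems, which is the closest model for our argument. Roubal [12] gives related results for affine box problems with nonsingular principal submatrices. One-step convergence could also be deduced from Harder, Mehlitz and Wachsmuth [8, Theorem 2.9], using their calculus of Newton derivatives of order $\infty$ together with the uniform invertibility proved in [1]. Our contribution is a shorter, self-contained proof for the Cahn-Hilliard system; we do not claim the one-step principle as new.

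The rest of this section recalls the model. Section 2 states the discrete problem and Section 3 the algorithm. Section 4 contains the theorem and its proof, followed by remarks on the implicit scheme and on the assumptions.

Let $\Omega\subset\mathbb R^d$ be a bounded, connected polyhedral domain, let $\gamma,\varepsilon>0$, and let $\psi_0$ be smooth. The standard choice is $\psi_0(u)=\frac12(1-u^2)$. The concentration $u$, the chemical potential $w$ and the multiplier $\mu$ satisfy

$$\partial_tu=\Delta w,\qquad w=-\gamma\varepsilon\Delta u+\tfrac1\varepsilon\big(\psi_0'(u)+\mu\big),$$

with homogeneous Neumann conditions for $u$ and $w$, and

$$|u|\le1,\qquad u=1\ \text{ where }\mu>0,\qquad u=-1\ \text{ where }\mu<0. \tag{1.1}$$

## 2. Finite element discretization

Let $S_h$ be the space of continuous, piecewise affine functions on a simplicial triangulation of $\Omega$, with node set $J_h$ and nodal basis $(\chi_p)_{p\in J_h}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The lumped inner product and the discrete Laplacian $\Delta_h:S_h\to S_h$ are defined by

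$$(v,\chi)_h=\sum_{p\in J_h}v(p)\chi(p)\int_\Omega\chi_p,\qquad (\Delta_hv,\chi)_h=-(\nabla v,\nabla\chi)\qquad(v,\chi\in S_h). \tag{2.1}$$

Nonlinear functions of elements of $S_h$ are evaluated at the nodes and interpolated.

Fix a time step $\tau>0$, a parameter $c>0$ and the previous concentration $u^{n-1}\in S_h$. In this notation, the scheme (4.1), (4.2), (4.20) of [1] asks for $x=(u,w,\mu)\in S_h^3$ such that

$$u=u^{n-1}+\tau\Delta_hw, \tag{2.2}$$

$$\mu=\varepsilon w+\gamma\varepsilon^2\Delta_hu-\psi_0'(u^*), \tag{2.3}$$

$$H(u(p),\mu(p))=0\qquad\text{for all }p\in J_h. \tag{2.4}$$

Here $u^*=u^{n-1}$ in the semi-implicit scheme, and $u^*=u$ in the implicit scheme. We consider the latter only for the standard potential, so (2.2) and (2.3) are always affine in $x$. The function $H$ is

$$H(u,\mu)=\mu-\max(0,\mu+c(u-1))-\min(0,\mu+c(u+1)).$$

With $z=u+\mu/c$, this reads

$$H(u,\mu)=\begin{cases}c(1-u)&\text{if }z\in[1,\infty),\\ \mu&\text{if }z\in[-1,1],\\ -c(1+u)&\text{if }z\in(-\infty,-1].\end{cases} \tag{2.5}$$

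Thus (2.4) is (1.1) at the nodes. Note that each expression in (2.5) is valid on a *closed* interval.

## 3. Primal-dual active set approach

For $\hat x=(\hat u,\hat w,\hat\mu)\in S_h^3$, put $\hat z=\hat u+\hat\mu/c$ and

$$\mathcal A^\pm(\hat x)=\{p\in J_h\mid \pm\hat z(p)>1\}.$$

Given disjoint sets $\mathcal A^\pm$ of active nodes, the method replaces (2.4) by

$$u=\pm1\ \text{ on }\mathcal A^\pm,\qquad \mu=0\ \text{ on }\mathcal I:=J_h\setminus(\mathcal A^+\cup\mathcal A^-). \tag{3.1}$$

**Primal-Dual Active Set Algorithm (PDAS):**

1. Choose disjoint sets $\mathcal A_0^\pm\subset J_h$ and let $k=0$.
2. Compute $x_k$ from the linear system (2.2), (2.3), (3.1) with $\mathcal A^\pm=\mathcal A_k^\pm$.
3. Put $\mathcal A_{k+1}^\pm=\mathcal A^\pm(x_k)$. Stop if neither set has changed. Otherwise increase $k$ and return to step 2.

This is (PDAS-II) of [1]. There, (2.3) is written as (4.9) at the inactive nodes and as (4.11) at the active ones.

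Write (2.2)–(2.4) as $G(x)=0$. The semi-smooth Newton step of [1] from $\hat x$ is defined by

$$G(\hat x)+DG(\hat x)(x-\hat x)=0. \tag{3.2}$$

The matrix $DG(\hat x)$ is formed by using $(-c,0)$ as the derivative of $H$ on $\mathcal A^\pm(\hat x)$ and $(0,1)$ at the other nodes. In other words, the step linearizes the first, second or third expression in (2.5) according as $\hat z(p)>1$, $|\hat z(p)|\le1$ or $\hat z(p)<-1$. An affine function equals its linearization. Hence (3.2) is the system (2.2), (2.3), (3.1) with $\mathcal A^\pm=\mathcal A^\pm(\hat x)$, and the two methods take the same steps.

## 4. Local convergence

**Theorem 4.1.** *Let $x=(u,w,\mu)$ solve (2.2)–(2.4) with $u^*=u^{n-1}$, and assume $|u(q)|<1$ for some $q\in J_h$. Put $z=u+\mu/c$, and let $\rho$ be the smallest positive number among $|z(p)-1|$ and $|z(p)+1|$, $p\in J_h$. If $\hat x$ lies in the open neighbourhood of $x$ given by*

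$$\max_{p\in J_h}|\hat z(p)-z(p)|<\rho, \tag{4.1}$$

*then $x$ is the unique solution of the Newton equation (3.2).*

*Consequently, the semi-smooth Newton method started at $\hat x$ is well defined, reaches $x$ in one step and stays there. (PDAS) started with $\mathcal A^\pm(\hat x)$ stops at $x$ after at most two linear solves.*

*Proof.* If one of the three closed intervals in (2.5) contains $\hat z(p)$, it also contains $z(p)$. Otherwise one of its endpoints $\pm1$ would have a positive distance of at most $|\hat z(p)-z(p)|<\rho$ from $z(p)$, contrary to the choice of $\rho$. So the expression in (2.5) selected by $\hat x$ at $p$ is also valid for $x$, where it vanishes by (2.4). Thus $x$ solves (2.2), (2.3), (3.1) with $\mathcal A^\pm=\mathcal A^\pm(\hat x)$. In particular $q\in\mathcal I$, because $u(q)\ne\pm1$.

Let $(\bar u,\bar w,\bar\mu)$ be the difference of two solutions of this linear system. Then

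$$\bar u=\tau\Delta_h\bar w,\qquad \bar\mu=\varepsilon\bar w+\gamma\varepsilon^2\Delta_h\bar u, \tag{4.2}$$

and at each node $\bar u$ or $\bar\mu$ vanishes, by (3.1). Hence (2.1) gives

$$0=-(\bar u,\bar\mu)_h=\varepsilon\tau\|\nabla\bar w\|^2+\gamma\varepsilon^2\|\nabla\bar u\|^2. \tag{4.3}$$

So $\bar w$ is constant, and (4.2) yields $\bar u=0$ and $\bar\mu=\varepsilon\bar w$. The constant is zero since $\bar\mu(q)=0$. This proves uniqueness, so the square matrix $DG(\hat x)$ is invertible. Finally, $\hat x=x$ also satisfies (4.1). A second step therefore returns $x$ again, and the active sets repeat. $\square$

This proves Theorem 4.1 of [1] in full. The following remarks are complements to it.

**Remark 4.1.** The uniqueness argument uses only that $x$ satisfies (3.1). By (1.1), this holds if and only if

$$\{p\mid\pm\mu(p)>0\}\subset\mathcal A^\pm\subset\{p\mid u(p)=\pm1\}.$$

Under the assumptions on $x$ in Theorem 4.1, these inclusions therefore describe exactly the initial sets for which the first iterate is $x$. Nodes with $|u(p)|=1$ and $\mu(p)=0$ may be declared active or inactive.

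**Remark 4.2** (cf. [1, Remark 4.3]). For $\psi_0(u)=\frac12(1-u^2)$ and $\tau<4\gamma\varepsilon^3$, Theorem 4.1 remains true with $u^*=u$.

*Proof.* The only change is an additional term $\bar u$ in the formula for $\bar\mu$ in (4.2). Since $(\bar u,\bar u)_h=-\tau(\nabla\bar w,\nabla\bar u)$, identity (4.3) becomes

$$\begin{aligned}0&=\varepsilon\tau\|\nabla\bar w\|^2+\tau(\nabla\bar w,\nabla\bar u)+\gamma\varepsilon^2\|\nabla\bar u\|^2\\ &=\varepsilon\tau\Big(1-\frac{\tau}{4\gamma\varepsilon^3}\Big)\|\nabla\bar w\|^2+\gamma\varepsilon^2\Big\|\nabla\bar u+\frac{\tau}{2\gamma\varepsilon^2}\nabla\bar w\Big\|^2.\end{aligned}$$

Again $\bar w$ is constant, and the proof ends as before. $\square$

**Remark 4.3.** (i) The node $q$ is needed for the method to be well defined near $x$. Suppose that $|u|=1$ at all nodes. For every $\delta>0$, all nodes are then active for $\hat x=(u,w,\mu+\delta u)$. The constant triple $(0,1,\varepsilon)$ lies in the kernel of $DG(\hat x)$.

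(ii) The bound in Remark 4.2 cannot be relaxed in a statement valid for all domains. If $\tau\ge4\gamma\varepsilon^3$, the equation $\varepsilon-\tau\lambda+\gamma\varepsilon^2\tau\lambda^2=0$ has a root $\lambda>0$. Dilating the domain and the mesh by a factor $r$ multiplies the positive eigenvalues of $-\Delta_h$ by $r^{-2}$, so we can arrange that $-\Delta_h\varphi=\lambda\varphi$ for some $\varphi\ne0$. For $u^{n-1}=0$ and all small $|s|$, the triple $s(-\tau\lambda\varphi,\varphi,0)$ then solves the implicit scheme. Thus the solution $0$ is not isolated, and $DG$ is singular near it.

**Remark 4.4.** The radius $\rho$ depends on $c$, the mesh and the solution. As in [1], neither global nor mesh-independent convergence is asserted. For the growth of iteration counts of active set methods under mesh refinement in obstacle problems, see [11].
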